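# A TWO-POINT PROOF OF RIEDER'S MINIMAX THEOREM FOR ROBUST ESTIMATES

Claude

*Autonomous unpublished manuscript*

A short proof is given of Rieder's theorem that a regular estimate of a real parameter, whose influence curve is the suitably truncated and normalized score, is asymptotically minimax among regular estimates. The risk is the larger of the two error probabilities of an interval of prescribed width, under contiguous laws from shrinking contamination and total variation neighborhoods. The proof plays the same two sequences of laws against every regular estimate, and its tools are Lindeberg's theorem and the Cauchy–Schwarz inequality. No assumption is added to the original ones.

**0. Introduction.** The subject of this paper is Theorem 3.1 of Rieder (1980), which carries the finite sample result of Huber (1968) for location over to a general smooth one-parameter family. The laws of $N$ independent observations may deviate from $P_\theta$ by contamination and total variation of order $N^{-1/2}$, and an interval whose width has the same order is placed about the estimate. If the neighborhoods are small enough relative to this width, the theorem identifies the regular, that is, asymptotically linear, estimates for which the worse of the two error probabilities is least.

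The original proof first computes the maximum risk of every regular estimate and then minimizes the result. The first stage takes a central limit theorem for unbounded summands under arbitrary contiguous products (Behnen and Neuhaus (1975)), a two-step perturbation whose contiguity is obtained from the limit laws of two log-likelihood ratios, and two lemmas of Rieder (1978). The second stage is a variational problem, whose solution is quoted from Theorem 3.7 of the latter paper. The later theory for mean square error and other convex risks also proceeds by a formula for the maximum bias followed by an optimization; see Rieder (1994), Chapter 5, and Ruckdeschel and Rieder (2004). Local minimax bounds for arbitrary estimates, which we do not consider, are the subject of Rieder (1981).

The work closest to ours is Rieder (2000), Theorem 4.4 and Section 8, summarized in Rieder (2013). There the truncated score is obtained by projection in Hilbert space, and local asymptotic normality turns the projection into a saddle point of a testing problem. The two directions of perturbation used below are not new: for pure contamination and for pure total variation they are, up to the parametric shift, the least favorable tangents of that paper. Nor do we claim the splitting of the score into its truncation and two tails, or the standard devices of Section 2.

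The simplification consists in applying these directions to the estimate itself. One pushes the estimate up and the other pushes it down. When the two displacements are added and the width of the interval is subtracted, a single inner product remains (identity (3.5)), and the Cauchy–Schwarz inequality gives the lower bound together with its case of equality. Thus the maximum risk of a competitor is never computed, and no variational problem, projection, optimal test or likelihood expansion occurs. The whole neighborhood has to be examined only for the optimal estimate, whose influence curve is bounded. For this reason the ordinary Lindeberg theorem suffices throughout.

Section 1 fixes the setting, and Sections 2 and 3 contain the complete proof. Section 4 recovers the risk formula and the variance bound of Rieder (1980) as by-products.

**1. The model.** The setting is that of Rieder (1980). Let $\{P_\theta:\theta\in\Theta\}$ be probability measures on $(\Omega,\mathcal B)$, with $\Theta\subset\mathbb R$ open. Let $\varepsilon_\theta,\delta_\theta\ge0$ and $\tau_\theta>0$ be given. We suppress the index $\theta$ wherever possible, write $E$ for expectation under $P=P_\theta$, and put $\sigma(f)=(Ef^2)^{1/2}$. At every $\theta$ it is assumed that $P_\zeta\ll P$ for $\zeta$ near $\theta$, that

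$$
\frac{2}{\zeta-\theta}\Big(\big(dP_\zeta/dP\big)^{1/2}-1\Big)\to\Lambda\quad\text{in }L^2(P)\quad\text{as }\zeta\to\theta, \tag{1.1}
$$

and that

$$
0<\eta:=\frac{\varepsilon+2\delta}{2\tau}<E\Lambda^+ . \tag{1.2}
$$

From (1.1) we need only $\Lambda\in L^2(P)$ and $E\Lambda=0$. The latter holds because $r=(dP_\zeta/dP)^{1/2}$ satisfies $2E(r-1)=-E(r-1)^2=O((\zeta-\theta)^2)$.

With $\varepsilon_N=N^{-1/2}\varepsilon$ and $\delta_N=N^{-1/2}\delta$, let $\mathcal P_N$ consist of the probability measures $Q$ such that

$$
Q(B)\ge(1-\varepsilon_N)P(B)-\delta_N\quad\text{for all }B\in\mathcal B. \tag{1.3}
$$

Let $H$ be the class of sequences $W=(W_N)$, $W_N=\otimes_{i=1}^NQ_{Ni}$ with $Q_{Ni}\in\mathcal P_N$, that are contiguous to $(P^N)$. This means that $P^N(A_N)\to0$ implies $W_N(A_N)\to0$.

DEFINITION 1.1. A sequence $T=(T_N)$ of real statistics is a *regular estimate* if at every $\theta$ there is an $f=f_\theta\in L^2(P)$, its *influence curve*, with $Ef=0$, $Ef\Lambda=1$ and

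$$
N^{1/2}(T_N-\theta)=N^{-1/2}\sum_{i=1}^Nf(x_i)+o_{P^N}(1). \tag{1.4}
$$

By a *partition* we mean a pair of functions $\tau',\tau'':\Theta\to\mathbb R$ with $\tau'+\tau''=2\tau$, for which there are statistics $\tau_N',\tau_N''$ such that, at every $\theta$,

$$
\tau_N'=\tau'+o_{P^N}(1),\qquad \tau_N''=\tau''+o_{P^N}(1). \tag{1.5}
$$

The two error probabilities of the interval $[T_N-N^{-1/2}\tau_N',\,T_N+N^{-1/2}\tau_N'']$ are measured by

$$
\begin{aligned}
\alpha'(W)&=\limsup_NW_N\big(N^{1/2}(T_N-\theta)>\tau_N'\big),\\
\alpha''(W)&=\limsup_NW_N\big(N^{1/2}(T_N-\theta)<-\tau_N''\big),
\end{aligned}
$$

and the risk of $T$ at $\theta$ is

$$
R(T;\theta)=\inf_{(\tau',\tau'')}\ \sup_{W\in H}\ \alpha'(W)\vee\alpha''(W), \tag{1.6}
$$

the infimum extending over all partitions. We assume that at least one partition exists. This is implied by the hypothesis of Rieder's theorem; see the remarks after Theorem 3.1.

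**2. The displacement of an estimate.** Fix $\theta$, and let $\Phi$ denote the standard normal distribution function. The first lemma reduces error probabilities to means, in the two easy cases that will occur.

LEMMA 2.1. *Let $T$ be regular with influence curve $f$, let $(\tau',\tau'')$ be a partition, and let $W\in H$. Suppose that $f$ is bounded, or that $Q_{Ni}\le2P$ for all $N,i$. Then, with $m_N=N^{-1/2}\sum_{i=1}^N\int f\,dQ_{Ni}$,*

$$
\alpha'(W)=\limsup_N\Phi\Big(\frac{m_N-\tau'}{\sigma(f)}\Big),\qquad
\alpha''(W)=\limsup_N\Phi\Big(\frac{-m_N-\tau''}{\sigma(f)}\Big). \tag{2.1}
$$

PROOF. In either case

$$
\sup_{N,i}\int_{\{|f|>c\}}f^2\,dQ_{Ni}\to0\quad\text{as }c\to\infty. \tag{2.2}
$$

Applying (1.3) to $B$ and to its complement gives $|Q_{Ni}(B)-P(B)|\le\varepsilon_N+\delta_N$. On splitting the integrals at $|f|=c$, we see that the mean and variance of $f$ under $Q_{Ni}$ tend to $0$ and $\sigma^2(f)$, uniformly in $i$. Here $\sigma(f)>0$, since $Ef\Lambda=1$. As the means are bounded, (2.2) also gives Lindeberg's condition. Hence $N^{-1/2}\sum f(x_i)-m_N$ has the limit law $\mathcal N(0,\sigma^2(f))$ under $W_N$. By contiguity, the remainders in (1.4) and (1.5) tend to zero in $W_N$-probability. Since convergence to a continuous distribution function is uniform, (2.1) follows. $\square$

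The second lemma adds mass according to a density $u$ and removes mass according to a density $v$.

LEMMA 2.2. *Let $u,v\in L^2(P)$ be nonnegative with $Eu=Ev=1$. There are probability measures $Q_N\le2P$ such that $(Q_N^N)\in H$ and, for all $f\in L^2(P)$ with $Ef=0$,*

$$
N^{1/2}\int f\,dQ_N\to(\varepsilon+\delta)Efu-\delta Efv. \tag{2.3}
$$

PROOF. Let $u_N$ and $v_N$ be $u\wedge N^{1/4}$ and $v\wedge N^{1/4}$, each divided by its expectation. They tend to $u$ and $v$ in $L^2(P)$. Put

$$
g_N=(\varepsilon+\delta)u_N-\delta v_N-\varepsilon,\qquad dQ_N=(1+N^{-1/2}g_N)\,dP .
$$

Since $Eg_N=0$ and $\sup|g_N|=O(N^{1/4})$, this defines a probability measure $Q_N\le2P$ for large $N$. For the remaining $N$ take $Q_N=P$. Condition (1.3) holds because $u_N\ge0$ and $\int_Bv_N\,dP\le1$, and (2.3) follows from the $L^2$-convergence. Finally $Eg_N^2$ is bounded, and for large $N$ the Cauchy–Schwarz inequality gives

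$$
Q_N^N(A)^2\le(1+N^{-1}Eg_N^2)^N\,P^N(A)\le\exp(Eg_N^2)\,P^N(A)
$$

for all $A\in\mathcal B^N$. This proves contiguity. $\square$

**3. The minimax result.** Define $d'<0<d''$ by

$$
E(d'-\Lambda)^+=\eta=E(\Lambda-d'')^+. \tag{3.1}
$$

The number $d''$ exists and is unique, because $E(\Lambda-d)^+$ is continuous in $d$, exceeds $\eta$ at $d=0$, decreases strictly while positive, and tends to zero. The same reasoning applies to $-\Lambda$, as $E\Lambda^-=E\Lambda^+$. Put

$$
\psi=d'\vee\Lambda\wedge d'',\qquad u=(\Lambda-d'')^+/\eta,\qquad v=(d'-\Lambda)^+/\eta .
$$

Equations (3.1) say precisely that $u$ and $v$ are probability densities. Moreover,

$$
\Lambda=\psi+\eta(u-v),\qquad \psi=d''\text{ on }\{u>0\},\qquad\psi=d'\text{ on }\{v>0\}. \tag{3.2}
$$

Therefore $E\psi=0$ and $E\psi\Lambda=\sigma^2(\psi)+\eta(d''-d')>0$. The candidate for the optimal influence curve is

$$
f^*=\psi/E\psi\Lambda . \tag{3.3}
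$$

Let $W'$ and $W''$ be the sequences that Lemma 2.2 attaches to $(u,v)$ and to $(v,u)$. They do not depend on the estimate. For any influence curve $f$, the means $m_N$ tend to $b'(f)$ under $W'$ and to $-b''(f)$ under $W''$, where

$$
b'(f)=(\varepsilon+\delta)Efu-\delta Efv,\qquad b''(f)=\delta Efu-(\varepsilon+\delta)Efv. \tag{3.4}
$$

By (3.2), the sum of these numbers is $2\tau\eta\,Ef(u-v)=2\tau(1-Ef\psi)$. So, for every partition,

$$
\big(b'(f)-\tau'\big)+\big(b''(f)-\tau''\big)=-2\tau\,Ef\psi . \tag{3.5}
$$

Both halves of the theorem come from this identity.

THEOREM 3.1. *Under the assumptions of Section 1, every regular estimate $T$ satisfies, at every $\theta\in\Theta$,*

$$
R(T;\theta)\ge\Phi\big(-\tau_\theta\,\sigma_\theta(\psi_\theta)\big),
$$

*with equality if and only if its influence curve at $\theta$ equals $f_\theta^*$ a.e. $P_\theta$. In particular, a regular estimate that has influence curve $f_\theta^*$ at every $\theta$ minimizes the risk among all regular estimates at every $\theta$, and its risk is $\Phi(-\tau_\theta\sigma_\theta(\psi_\theta))$.*

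PROOF. Let $f$ be the influence curve of $T$ at $\theta$. For any partition, Lemma 2.1 gives

$$
\alpha'(W')=\Phi\Big(\frac{b'(f)-\tau'}{\sigma(f)}\Big),\qquad
\alpha''(W'')=\Phi\Big(\frac{b''(f)-\tau''}{\sigma(f)}\Big).
$$

By (3.5), one of the two numerators is at least $-\tau Ef\psi$. Hence, by the Cauchy–Schwarz inequality,

$$
R(T;\theta)\ge\Phi\Big(-\tau\,\frac{Ef\psi}{\sigma(f)}\Big)\ge\Phi\big(-\tau\sigma(\psi)\big). \tag{3.6}
$$

Equality throughout forces $f$ to be a multiple of $\psi$ a.e., and then $Ef\Lambda=1$ gives $f=f^*$ a.e.

Conversely, let $f=f^*$ a.e. A change of $f$ on a $P$-null set does not affect (1.4), so we may take $f=f^*$ everywhere. Then $f$ has its values between $a'=d'/E\psi\Lambda$ and $a''=d''/E\psi\Lambda$. For $Q\in\mathcal P_N$, it follows from (1.3) and $\int_{a'}^{a''}P(f\le t)\,dt=a''-Ef=a''$ that

$$
\int f\,dQ=a''-\int_{a'}^{a''}Q(f\le t)\,dt\le\varepsilon_Na''+\delta_N(a''-a'). \tag{3.7}
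$$

By (3.2), $Efu=a''$ and $Efv=a'$, so the right side is $N^{-1/2}b'(f)$. The same argument for $-f$ gives $-\int f\,dQ\le N^{-1/2}b''(f)$. Thus $-b''(f)\le m_N\le b'(f)$ for every $W\in H$, and Lemma 2.1 yields

$$
\alpha'(W)\vee\alpha''(W)\le\Phi\Big(\frac{(b'(f)-\tau')\vee(b''(f)-\tau'')}{\sigma(f)}\Big). \tag{3.8}
$$

If $(\tau',\tau'')$ is a partition, so is $(\tau'+c,\tau''-c)$ for any constant $c$. Choose $c$ so that the two terms in the numerator agree at the given $\theta$. By (3.5), both then equal $-\tau Ef\psi=-\tau\sigma(f)\sigma(\psi)$. Hence $R(T;\theta)\le\Phi(-\tau\sigma(\psi))$. $\square$

REMARKS. (1) The values selected in the last step are

$$
\tau'=\tau+\tfrac12\big(b'(f^*)-b''(f^*)\big),\qquad \tau''=\tau-\tfrac12\big(b'(f^*)-b''(f^*)\big),
$$

which are those of Rieder (1980), equation (2.11). His theorem assumes that these two functions of $\theta$ can be estimated consistently. They then form a partition, so Theorem 3.1 contains his statement. The proof shows that in this case one and the same partition attains the infimum in (1.6) at all $\theta$. For the value of the infimum, the existence of any partition is enough.

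(2) As in the original theorem, the existence of a regular estimate with influence curve $f^*$ is a hypothesis. A construction under further conditions is given in Rieder (1980), Section 4.

**4. Complementary remarks.** The risk of an arbitrary regular estimate was not needed above, but the same steps produce it. Let $a'$ and $a''$ now be the essential infimum and supremum of its influence curve $f$ under $P$. For $t'>a'$ and $t''<a''$, take for $u$ and $v$ the normalized indicators of $\{f>t''\}$ and $\{f<t'\}$. The two numbers (3.4) then have sum at least $2\tau\eta(t''-t')$. Using Lemmas 2.1 and 2.2 as before, and letting $t'\downarrow a'$ and $t''\uparrow a''$, we obtain the inequality $\ge$ in

$$
R(T;\theta)=\Phi\Big(-\tau\,\frac{1-\eta(a''-a')}{\sigma(f)}\Big). \tag{4.1}
$$

If $a''-a'=\infty$, the right side is $1$ and equality holds. Otherwise, choose a version of $f$ with values in $[a',a'']$. Inequality (3.7) applies to $f$ and to $-f$, and it bounds $m_N$ and $-m_N$ by two numbers with sum $2\tau\eta(a''-a')$. Lemma 2.1 and the balancing of the partition then give the inequality $\le$. This proves Theorem 2.2 of Rieder (1980), with equality whenever a partition exists.

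The connection with Lemma 5 of Hampel (1968) can also be read off from (3.2). Return to the $u,v,a',a''$ of Section 3, so that $a'$ and $a''$ are the extreme values of $f^*$. If an influence curve satisfies $a'\le f\le a''$, then

$$
\sigma(f)\sigma(\psi)\ge Ef\psi=1-\eta Ef(u-v)\ge1-\eta(a''-a')=Ef^*\psi=\sigma(f^*)\sigma(\psi).
$$

So $f^*$ has the least variance among influence curves with these bounds, which is Theorem 3.2 of Rieder (1980).

## REFERENCES

[1] BEHNEN, K. and NEUHAUS, G. (1975). A central limit theorem under contiguous alternatives. *Ann. Statist.* **3** 1349–1353.

[2] HAMPEL, F. R. (1968). Contributions to the theory of robust estimation. Ph.D. Thesis, University of California, Berkeley.

[3] HUBER, P. J. (1968). Robust confidence limits. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **10** 269–278.

[4] RIEDER, H. (1978). A robust asymptotic testing model. *Ann. Statist.* **6** 1080–1094.

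[5] RIEDER, H. (1980). Estimates derived from robust tests. *Ann. Statist.* **8** 106–115.

[6] RIEDER, H. (1981). On local asymptotic minimaxity and admissibility in robust estimation. *Ann. Statist.* **9** 266–277.

[7] RIEDER, H. (1994). *Robust Asymptotic Statistics.* Springer, New York.

[8] RIEDER, H. (2000). Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.

[9] RIEDER, H. (2013). Connections between semiparametrics and robustness. Lectures at Tsinghua University. arXiv:1306.5461.

[10] RUCKDESCHEL, P. and RIEDER, H. (2004). Optimal influence curves for general loss functions. *Statist. Decisions* **22** 201–223.
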